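# Scheduling Selection in Diffusion Beam Search: An Exact Worst-Case Threshold for Small-Effect Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search over a masked diffusion model chooses among sibling continuations using lookahead scores that are uncalibrated and often only weakly correlated with the truth. Recent work standardizes these scores and anneals the selection strength along a hand-chosen schedule, with guarantees for a single step. Here we determine which schedules work over a whole trajectory. We consider an exact denoiser that reveals $L$ tokens one at a time, and a reward $r\le0$ with soft value $\log\mathbb E e^{r}\ge-D$ that each revealed token changes by at most $\lambda$. The lookahead need only have within-pool correlation $\rho$ with the continuation value of $e^r$, up to a vanishing slack. For product priors, in a limit of long sequences, small effects and weak selection, a continuous schedule reaches reward $-(1+o(1))D$ on every such instance if and only if its strength $\kappa$ satisfies

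$$\rho\,\kappa\ \ge\ \tfrac12\min\big\{\lambda,\sqrt{2D/M}\big\}\qquad\text{whenever $M$ masks remain.}$$

For constant $\rho>0$ and fixed $k=\lambda^2L/(2D)\ge1$, the cheapest such schedule spends $(1+\log k)D/(4\rho^2)$ nats on selection, against $kD/(4\rho^2)$ for the cheapest constant one. For $k>16$ and a large enough vocabulary, no adaptive rule driven by such scores lowers the worst-case cost by more than a constant factor. The guarantee also has a nonasymptotic form for entropically independent priors.

## 1 Introduction

Inference-time search steers a frozen generative model by proposing several continuations and keeping the promising ones (Li et al., 2024; Uehara et al., 2025). In regulatory DNA design, the activity oracle accepts only complete sequences, so partial sequences are scored through a cheap completion. Anonymous (2026) measured how well such scores rank the children of one parent, and found weak agreement early in denoising and strong agreement late. Their method, Progress-Annealed Candidate Selection (PACS), standardizes scores among siblings and selects more strongly as the clean fraction grows.

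Their analysis is local. It describes the law of one selected child, and they note that neither a global guarantee nor the optimality of the schedule follows. Global analyses of guided generation typically ask for calibrated values, which a within-sibling correlation does not supply. This leaves the question studied here: *If a lookahead is only known to correlate with the true value among siblings, how strongly must search select at each step, and what does that cost?*

We answer it in the worst case, for rewards in which single tokens have small effects. Suppose the children's continuation values have relative spread $\sigma$. An unguided step loses about $\sigma^2/2$ of soft value, and standardized selection regains about $\rho\kappa\sigma$. The selector cannot see $\sigma$, because it has discarded the scale of the scores. Under a product prior, however, drawing siblings at random positions forces $\sigma^2\lesssim2D/M$ while the soft value stays above $-D$. The number of remaining masks can therefore stand in for the missing calibration.

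The converse is less immediate, since strong selection at one time might compensate for weak selection at another. We rule this out with rewards built from random codes. They offer almost no signal before a prescribed window, and none afterwards if the search falls behind during it.

This paper makes three contributions:

- We give a global reward and KL guarantee for a single PACS lineage, assuming weak selection, small token effects and an entropically independent prior (Theorem 1).
- For product priors in the small-effect limit, we characterize exactly the continuous schedules that lose no soft value in the worst case (Theorem 2).
- In the same limit, we bound the selection cost of every adaptive rule on large vocabularies (Theorem 3). If siblings must share a position, as in left-to-right decoding, the factor $1+\log k$ becomes at least $k$ for integer $k$ (Proposition 1).

## 2 Related work

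**Search with imperfect values.** Rohatgi et al. (2025) and Jeon et al. (2026) sample the reward tilt by backtracking, given values accurate within a multiplicative factor. Zhu & Lu (2026) analyze particle methods under small Bellman error. He et al. (2026) study beam search pruned by model likelihood. Our goal is weaker than sampling the tilt: we seek high reward at small KL divergence. In exchange, the scores may have arbitrary scale and small correlation, and no resampling or backtracking is used.

**Schedules for guidance and selection.** Time-dependent guidance is studied by Kynkäänniemi et al. (2024) and Rojas et al. (2026). The standardized selector, its local KL penalty and the use of the clean fraction as a clock are due to Anonymous (2026). We know of no earlier necessary and sufficient condition on such a schedule.

**Controlled revelation of coordinates.** Steering a sequentially revealed string goes back to Lichtenstein et al. (1989); see also Etesami et al. (2020). Closest in technique are Eldan et al. (2022), who control a random-order revelation and use the level-1 inequality. Their controller knows the exact conditional expectation. Our Lemma 1 adapts the entropic proof of that inequality by Impagliazzo et al. (2014), using entropic independence (Anari et al., 2022). Our hard instances exploit the freezing of the random energy model (Derrida, 1981).

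## 3 Background and problem formulation

### 3.1 Prior, Proposal and Soft Value

Let $p$ be a prior on $\mathcal V^L$, with $\mathcal V$ finite. A state $z$ is a partially masked sequence of positive prior probability, and $\varnothing$ is the fully masked state. After $t$ steps, $M=L-t$ masks remain and the clean fraction is $\alpha=t/L$. The proposal $Q_z$ picks a masked position uniformly and fills it from its exact conditional marginal $p_i(\cdot\mid z)$.

We absorb the inverse temperature into the reward and shift it so that $r\le0$. Define the continuation value, the soft value and the advantage of a child $z'$ by

$$h(z)=\mathbb E_p[e^{r}\mid z],\qquad V(z)=\log h(z),\qquad A(z')=\frac{h(z')}{h(z)}-1 .$$

Under $Q_z$ the advantage has mean zero. We call its standard deviation $\sigma(z)$ the *stakes* at $z$.

If $V(\varnothing)\ge-D$, the ideal tilt $\propto pe^r$ has KL divergence at most $D$ from $p$, and has reward below $-D-x$ with probability at most $e^{-x}$. Reward $-D$ is therefore our benchmark.

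**Assumption 1 (Small effects).** $|V(z')-V(z)|\le\lambda$ for every state $z$ and child $z'$.

**Assumption 2 (Entropic independence).** There is $\eta\ge1$ such that, for every state $z$ and every law $q$ on its completions,

$$\sum_{i\text{ masked}}\mathrm{KL}\big(q_i\,\|\,p_i(\cdot\mid z)\big)\le\eta\,\mathrm{KL}\big(q\,\|\,p(\cdot\mid z)\big).$$

Product priors satisfy Assumption 2 with $\eta=1$. They satisfy Assumption 1 whenever one substitution changes $r$ by at most $\lambda$, whatever the order of interactions. For example, let a score $f$ change by at most one per substitution, and let $p(f\ge\tau)\ge e^{-D}$. Then $r=\lambda\min\{f-\tau,0\}$ qualifies, and the benchmark reads $f\ge\tau-D/\lambda$.

### 3.2 Sibling-Standardized Selection and Its Cost

At step $t$, the parent $z_t$ draws $B_t$ independent children from $Q_{z_t}$. A lookahead $v(z_t,\cdot)$, which may depend on the parent, scores them. Write $\operatorname{avg}$, $\operatorname{sd}$ and $\operatorname{cov}$ for moments under the uniform law on this pool. PACS retains child $j$ with probability

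$$\pi_j\propto e^{\kappa_tu_j},\qquad u_j=\frac{v_j-\operatorname{avg}v}{\operatorname{sd}v},$$

where $u=0$ if all scores tie. The output is $X=z_L$. We omit the numerical stabilizer and the archive of Anonymous (2026).

A general *selection rule* chooses $\pi$ from the pools and scores seen so far, with no other access to $r$. Its *selection cost* is the sum of the local penalties,

$$\mathcal C=\sum_t\mathbb E\,\mathrm{KL}(\pi^{(t)}\,\|\,\mathrm{Unif}).$$

By the chain rule, $\mathcal C$ is the divergence of the whole run from a run with uniform selection. The latter outputs $p$, so $\mathrm{KL}(\mathrm{Law}(X)\|p)\le\mathcal C$.

### 3.3 Lookahead Reliability

The lookahead has *reliability* $\rho_t\in[0,1]$ with *slack* $\zeta_t\ge0$ if, at every parent at step $t$,

$$\mathbb E\operatorname{cov}(u,A)\ \ge\ \rho_t\,\mathbb E\operatorname{sd}A-\zeta_t, \tag{1}$$

where the expectation is over the pool. Note that $\operatorname{cov}(u,A)$ is $\operatorname{sd}A$ times the within-pool Pearson correlation of $v$ and $h$. Thus (1) asks for correlation $\rho_t$ on average, weighting each pool by how much its siblings differ. The slack excuses parents whose children are almost equally good.

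## 4 Main results

### 4.1 A Global Guarantee for Weak Selection

**Theorem 1.** *There is a universal constant $C_0\ge1$ with the following property. Suppose Assumptions 1 and 2 and condition (1) hold, and $V(\varnothing)\ge-D$. Let $\delta\in(0,1)$, and let $\varepsilon\in(0,\frac12]$ satisfy $\lambda\le\varepsilon$ and $0\le\kappa_t\sqrt{B_t}\le\varepsilon$ for all $t$. Starting from $d_0=D+\varepsilon^{-1}\log(1/\delta)$, define $\bar\sigma_t=\min\{\lambda,\sqrt{2\eta d_t/(L-t)}\}$ and*

$$d_{t+1}=d_t+\bar\sigma_t\Big[(1+C_0\varepsilon)\frac{\bar\sigma_t}2-(\rho_t-C_0\varepsilon)\kappa_t\Big]_++\kappa_t\Big(\zeta_t+\frac{C_0\lambda}{\sqrt{B_t}}\Big). \tag{2}$$

*Then PACS satisfies $\Pr[r(X)\ge-d_L]\ge1-\delta$ and $\mathcal C\le\frac12e^{2\varepsilon}\sum_t\kappa_t^2$.*

**Corollary 1.** *There are universal constants $c,C>0$ such that the following holds. Suppose Assumptions 1 and 2 hold, $V(\varnothing)\ge-D$, and the lookahead has constant reliability $\rho>0$ with no slack. Let $L\ge2$ and $0<\lambda\le c\rho^3/(\eta\log L)$, and put $d=2D+C\rho^{-1}\log(1/\delta)$. Then a schedule and pool sizes depending only on these parameters give $r(X)\ge-d$ with probability at least $1-\delta$, and*

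$$\mathrm{KL}(\mathrm{Law}(X)\|p)=O(\eta\,d\,\rho^{-2}\log L).$$

Any fixed positive correlation therefore suffices when token effects are small enough. Relative to $d$, the divergence grows only logarithmically with length.

### 4.2 The Exact Threshold for the Schedule

**The small-effect limit.** Fix $k>0$ and a continuous profile $\rho:[0,1]\to[0,1]$. Let $L\to\infty$, with $\lambda$, $D$ and a common pool size $B$ depending on $L$ so that

$$\lambda^2L=2kD,\qquad D/\log L\to\infty,\qquad B\to\infty,\qquad\lambda^2B\to0. \tag{3}$$

One example is $\lambda=L^{-1/4}$ and $B=\lceil L^{1/4}\rceil$. The parameter $k$ compares $D$ with the loss $\lambda^2L/2$ from $L$ unguided steps of maximal stakes.

A sequence of instances is *admissible* if:

- the priors are product measures and the rewards $r\le0$ satisfy Assumption 1;
- $V(\varnothing)\ge-(1+o(1))D$;
- the lookahead has reliability $\rho(t/L)$ with slack $o(\lambda)$, uniformly in $t$.

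A sampler is *safe* if $\Pr[r(X)\ge-(1+\gamma)D]\to1$ for every admissible sequence and every $\gamma>0$.

**Theorem 2.** *In the limit (3), let $\kappa_t=\lambda g(t/L)$ with $g:[0,1]\to[0,\infty)$ continuous. Then PACS is safe if and only if*

$$\rho(\alpha)\,g(\alpha)\ \ge\ \frac12\min\Big\{1,\frac1{\sqrt{k(1-\alpha)}}\Big\}\qquad\text{for all }\alpha\in[0,1). \tag{4}$$

*Necessity already holds for the uniform prior on four letters. If $\rho$ is positive, the unique safe continuous $g$ of least asymptotic worst-case cost attains equality in (4). That cost is*

$$(1+o(1))\,\frac D4\int_0^1\min\Big\{k,\frac1{1-\alpha}\Big\}\frac{d\alpha}{\rho(\alpha)^2}. \tag{5}$$

### 4.3 Interpretation

The following observations concern the worst case in the limit (3).

**Annealing pays even at constant reliability.** For constant $\rho$ and $k\ge1$, the cost (5) is $(1+\log k)D/(4\rho^2)$. A safe constant schedule needs $g\ge1/(2\rho)$ and costs at least $kD/(4\rho^2)$. The optimal schedule rises because the possible stakes rise as masks run out.

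**Reliability enters inversely.** A less reliable lookahead must be followed more strongly to achieve the same guarantee. A shortfall at one clean fraction cannot be repaid at another.

**A delayed start has a bounded price.** If $\rho(0)=0$, no continuous schedule is safe. However, (2) shows that setting $\kappa_t=0$ until clean fraction $\alpha_0$ multiplies $d_t$ by at most $(1+o(1))/(1-\alpha_0)$. One may skip an unreliable opening phase and then apply Theorem 1 with this larger value of $D$.

## 5 Comparison with other selection rules

### 5.1 Adaptive rules

A rule might try to infer the stakes from the history of scores. At constant reliability, this saves at most a constant factor in the worst case.

**Theorem 3.** *In the limit (3), let $\rho$ be positive and $k>16$. Let $\rho_j$ be the maximum of $\rho$ on $[1-16^{1-j},1-16^{-j}]$, and set*

$$N=\sum_{j\ge1:\ 16^j<k}\lfloor\rho_j^{-2}\rfloor .$$

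*Every safe selection rule has $\mathcal C\ge(1-o(1))ND/8$ on some admissible sequence with the uniform prior on $2^N$ letters.*

For constant $\rho$, this is within a universal factor of (5).

### 5.2 Siblings that share a position

Suppose instead that the sampler picks a position, in any order, and all siblings are tokens for that position. Define admissibility and safety using these pools. Condition (1) then asks less of the lookahead, since it never compares positions.

**Proposition 1.** *In the limit (3), with integer $k$ and $\rho\equiv1$, every safe selection rule with shared-position pools has $\mathrm{KL}(\mathrm{Law}(X)\|p)\ge(1-o(1))kD/4$ on some admissible sequence.*

With perfect correlation across positions, PACS achieves at most $(1+o(1))(1+\log k)D/4$.

### 5.3 Hard constraints

With perfect correlation and all children scored, a different selector needs no small-effect assumption. Let $p(E)\ge e^{-D}$ and $h(z)=p(E\mid z)$.

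**Proposition 2.** *Suppose Assumption 2 holds and every nonzero conditional token probability is at least $p_{\min}$. At each parent, let the scores be an unknown increasing affine function of $h$, and let $u$ be their standardization under $Q_z$. Put $d=D+\log(1/\delta)$ and select with probability proportional to $Q_z(z')(1+\kappa_tu(z'))_+$, where $\kappa_t^2=\min\{1,2\eta d/(L-t)\}/p_{\min}$. Then $\Pr[X\in E]\ge1-\delta$ and*

$$\mathrm{KL}(\mathrm{Law}(X)\|p)\le2\eta d\,(1+\log L)/p_{\min}.$$

## 6 Conclusion and Limitations

For small-effect rewards and entropically independent priors, within-sibling correlation is enough to guide a single lineage. For product priors in the limit (3), the required selection strength is given exactly by (4).

The analysis assumes an exact denoiser and one token per step. It treats PACS with $\kappa\sqrt B$ small, whereas Anonymous (2026) use nearly greedy selection late in denoising. Their diagnostic is a rank correlation with the mean reward, while (1) is a Pearson correlation with the mean of $e^r$. We do not prove that their MAP lookahead satisfies (1). The optimality statements in Theorems 2 and 3 concern selection cost, which can exceed the divergence of the output. Finally, we do not claim that (2) gives the exact loss of schedules that violate (4).

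# A One-Step Estimates

In Appendices A and B, $C$ denotes a universal constant that may change between lines.

**Lemma 1 (Stakes).** *Under Assumptions 1 and 2, a state with $M\ge1$ masks has $\sigma(z)\le e^\lambda\min\{\lambda,\sqrt{2\eta|V(z)|/M}\}$.*

*Proof.* The first bound follows from $|A|\le\lambda e^\lambda$. For the second, let $q(x)=p(x\mid z)e^{r(x)}/h(z)$. Since $r\le0$,

$$\mathrm{KL}(q\|p(\cdot\mid z))=\mathbb E_qr-V(z)\le|V(z)|.$$

At each masked position, the ratio $q_i/p_i(\cdot\mid z)$ equals $1+A$. For $R\ge1$ and $s\in[0,R]$, comparing second derivatives gives $s\log s-s+1\ge(s-1)^2/(2R)$. Hence, whenever $1+A\le R$, Assumption 2 yields

$$\frac{M\sigma(z)^2}{2R}\le\sum_{i\text{ masked}}\mathrm{KL}(q_i\|p_i(\cdot\mid z))\le\eta|V(z)|. \tag{6}$$

Take $R=e^\lambda$. ∎

**Lemma 2 (Fixed pool).** *Let $\kappa\sqrt B\le\varepsilon\le\frac12$. Then $e^{-2\varepsilon}\le B\pi_j\le e^{2\varepsilon}$, and every function $F$ on the pool satisfies*

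$$\Big|\sum_j\pi_jF_j-\operatorname{avg}F-\kappa\operatorname{cov}(u,F)\Big|\le C\varepsilon\kappa\operatorname{sd}F .$$

*Moreover, $\mathrm{KL}(\pi\|\mathrm{Unif})$ is zero if all scores tie, and is otherwise within a factor $e^{2\varepsilon}$ of $\kappa^2/2$.*

*Proof.* Let $\pi^s\propto e^{su}$ for $0\le s\le\kappa$. Since $|u_j|\le\sqrt B$, each $B\pi^s_j$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. We have

$$\frac d{ds}\mathbb E_{\pi^s}F=\frac12\sum_{j,l}\pi^s_j\pi^s_l(u_j-u_l)(F_j-F_l).$$

By Cauchy–Schwarz, this differs from $\operatorname{cov}(u,F)$ by at most $(e^{4\varepsilon}-1)\operatorname{sd}F$. Also $\frac d{ds}\mathrm{KL}(\pi^s\|\mathrm{Unif})=s\operatorname{Var}_{\pi^s}u$, and this variance is within a factor $e^{2\varepsilon}$ of $(\operatorname{sd}u)^2$. Integrate over $s$. ∎

**Lemma 3 (Random pool).** *If $F$ has mean zero and standard deviation $\sigma_F$ under $Q_z$, then*

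$$\mathbb E\operatorname{sd}F\le\sigma_F,\qquad\mathbb E|\operatorname{sd}F-\sigma_F|\le2\|F\|_\infty/\sqrt B.$$

*If also $v$ has mean zero and variance one under $Q_z$, then*

$$\big|\mathbb E\operatorname{cov}(u,F)-\mathbb E_{Q_z}[vF]\big|\le3\|v\|_\infty\|F\|_\infty/\sqrt B .$$

*Proof.* Assume $\sigma_F>0$ and put $T=(\operatorname{avg}F^2)^{1/2}$. Then $T-|\operatorname{avg}F|\le\operatorname{sd}F\le T$, with $\mathbb ET\le\sigma_F$ and $\mathbb E|\operatorname{avg}F|\le\sigma_F/\sqrt B$. Further,

$$\mathbb E|T-\sigma_F|\le\mathbb E|T^2-\sigma_F^2|/\sigma_F\le\|F\|_\infty/\sqrt B.$$

This proves the first two claims. For the last, $\operatorname{cov}(v,F)=\operatorname{sd}v\cdot\operatorname{cov}(u,F)$, so the two covariances differ by at most $|1-\operatorname{sd}v|\,\|F\|_\infty$. Apply the second claim to $v$, and use $\mathbb E\operatorname{cov}(v,F)=(1-1/B)\mathbb E_{Q_z}[vF]$. ∎

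# B Global Guarantees

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.

## B.1 Proof of Theorem 1

Condition on the run up to $z_t$. Write $\sigma=\sigma(z_t)$, and let $A_*$ be the advantage of the retained child. Lemmas 2 and 3 and condition (1) give

$$\mathbb EA_*\ge\kappa_t\Big[(\rho_t-C\varepsilon)\sigma-\zeta_t-\frac{C\lambda}{\sqrt{B_t}}\Big],\qquad\mathbb EA_*^2\le e^{2\varepsilon}\sigma^2 .$$

Since $1+A_*\ge e^{-\varepsilon}$, Taylor's theorem gives $(1+A_*)^{-\varepsilon}\le1-\varepsilon A_*+\frac\varepsilon2(1+C\varepsilon)A_*^2$. Therefore

$$\mathbb Ee^{-\varepsilon(V(z_{t+1})-V(z_t))}\le1+\varepsilon\Big[(1+C\varepsilon)\frac{\sigma^2}2-(\rho_t-C\varepsilon)\kappa_t\sigma+\kappa_t\Big(\zeta_t+\frac{C\lambda}{\sqrt{B_t}}\Big)\Big].$$

If $V(z_t)\ge-d_t$, Lemma 1 gives $\sigma\le e^\lambda\bar\sigma_t$. The bracket is convex in $\sigma$, so its maximum on $[0,e^\lambda\bar\sigma_t]$ is at an endpoint. For $C_0$ large enough, that maximum is at most $d_{t+1}-d_t$.

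Thus $\exp(-\varepsilon(V(z_t)+d_t))$, stopped when it first exceeds one, is a nonnegative supermartingale. It starts at most at $\delta$, so it exceeds one with probability at most $\delta$. Since $V(z_L)=r(X)$, the reward bound follows. Lemma 2 gives the cost bound. ∎

## B.2 Proof of Corollary 1

Take $\varepsilon=\rho/(2C_0)$, $d=2d_0$, and

$$\kappa_t=\frac2\rho\min\Big\{\lambda,\sqrt{\frac{2\eta d}{L-t}}\Big\},\qquad B_t=\lfloor\varepsilon^2/\kappa_t^2\rfloor .$$

For small $c$ we have $\lambda\le\varepsilon$ and $B_t\ge2$. Also $\sum_t\kappa_t^2\le8\eta d\rho^{-2}(1+\log L)$, which gives the KL bound. While $d_t\le d$, the positive part in (2) vanishes. The remaining terms sum to at most $2C_0\lambda\varepsilon^{-1}\sum_t\kappa_t^2$, which is at most $d/2$ for small $c$. By induction $d_L\le d$. ∎

## B.3 Sufficiency and Cost in Theorem 2

Apply Theorem 1 with $\eta=1$ and with $\max\{D,-V(\varnothing)\}$ in place of $D$. Choose

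$$\varepsilon=\max\{\lambda,\ \lambda\sqrt B\max g,\ D^{-1/2}\},\qquad\delta=e^{-D^{1/4}}.$$

Then $\varepsilon,\delta\to0$ and $D\le d_0=(1+o(1))D$.

Let $\sigma_t^*=\min\{\lambda,\sqrt{2D/(L-t)}\}$. Condition (4) says that $\rho_t\kappa_t\ge\sigma_t^*/2$. Since $\sigma_t^*\le\bar\sigma_t\le\sigma_t^*\sqrt{d_t/D}$, recursion (2) gives

$$d_{t+1}-d_t\le\frac{\bar\sigma_t^2-(\sigma_t^*)^2}2+o(\lambda^2)\le\frac kL(d_t-D)+o(D/L).$$

Hence $d_L-D\le e^k\cdot o(D)$, and PACS is safe.

By Lemma 2, the cost of any $g$ is at most $(1+o(1))kD\int_0^1g^2$. This is attained by $r\equiv0$ with a lookahead that returns the revealed token under the uniform prior on $\{\pm1\}$. Minimizing pointwise subject to (4) gives (5). ∎

## B.4 Proof of Proposition 2

Here $1+A\le1/p_{\min}$, so $\sigma^2\le1/p_{\min}$. Inequality (6) holds with $q=p(\cdot\mid z,E)$ and $R=1/p_{\min}$. Together these give $\sigma\le\kappa_t$ whenever $h(z_t)\ge e^{-d}$.

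At such a state, $h$ does not change if $\sigma=0$. Otherwise the selection weight is $G=(1+KA)_+$ with $K=\kappa_t/\sigma\ge1$. It vanishes on children with $h=0$, where $A=-1$. On the others, $G/(1+A)$ is at least one if $A\ge0$ and at most one if $A\le0$. So, under $Q_z$,

$$\mathbb EG-\mathbb E\Big[\frac G{1+A};A>-1\Big]=\mathbb E\Big[\frac{GA}{1+A};A>-1\Big]\ge\mathbb E[A;A>-1]\ge0 .$$

Thus $1/h(z_t)$ is a supermartingale until it exceeds $e^d$, which happens with probability at most $e^{D-d}=\delta$. Otherwise $h(X)>0$, that is, $X\in E$.

At every state, the weight $G=(1+\kappa_tu)_+$ satisfies $\mathbb EG\ge1$ and $\mathbb EG^2\le1+\kappa_t^2$. So each transition has divergence at most $\log(1+\kappa_t^2)\le\kappa_t^2$ from $Q_z$. Sum over $t$. ∎

# C Lower Bounds

Throughout, (3) holds and $L$ is large. In particular $B\le\lambda^{-2}\le L$. We use the data-processing bound

$$\mathrm{KL}(P\|P_0)\ge P(E)\log(1/P_0(E))-\log2. \tag{7}$$

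## C.1 Rewards with a Prescribed Window

Let the prior be uniform, with each token a tuple of signs. The reward will depend on one sign $x_i$ of each token. Fix constants $m\in(0,1)$, $\nu>1$ and $a_0>0$ with

$$\nu^2m\le1,\qquad\nu a_0<1,\qquad ka_0^2m\le1 .$$

Set

$$a=a_0\lambda,\qquad H=\frac{a^2(1-m)L}2,\qquad D'=\frac{a^2mL}2\le D,\qquad\Gamma=\frac{(\nu-1)^2}{2\nu}D' .$$

Thus $\Gamma$ is a fixed positive multiple of $D$.

Take a code of $\lceil e^H\rceil$ words $c\in\{\pm1\}^L$, and let $S_c(z)=\sum_{i\text{ revealed}}c_ix_i$. Define

$$w_c(x)=\min\big\{1,e^{\nu a(S_c(x)-aL)}\big\},\qquad r(x)=\log\Big(e^{-D-\Gamma}+\frac{e^{D'-D}}{2L}\sum_cw_c(x)\Big).$$

The *window* consists of the states with $m/\nu^2<M/L\le\nu^2m$. For a state with $t$ revealed tokens, put

$$Z(z)=e^{-H}\sum_ce^{aS_c(z)-a^2t/2},\qquad Z^*=e^{\Gamma/\nu}/L .$$

Then $Z(\varnothing)\le2$, and $Z$ is a supermartingale along steps whose sign is unbiased given the position.

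Call $z$ *active* if $\sigma(z)>\lambda B^{-1/4}$. At an inactive state, every lookahead satisfies (1) with slack $2\lambda B^{-1/4}=o(\lambda)$, because $\operatorname{cov}(u,A)\ge-\operatorname{sd}A$.

**Lemma 4.** *There is a code with the following properties.*

1. *Distinct words satisfy $|\langle c,c'\rangle|\le3\lambda L$.*
2. *The reward satisfies $r\le0$, $V(\varnothing)\ge-(1+o(1))D$, $|A|\le\lambda$ and Assumption 1.*
3. *Every incomplete state outside the window with $Z\le Z^*$ is inactive.*
4. *Every complete sequence with $Z\le Z^*$ has $r\le-D-\Gamma+1$.*

*Proof.* Draw the words independently and uniformly. Since $2H\le\lambda^2L$, Hoeffding's inequality and a union bound give (1) of the lemma with probability $1-o(1)$.

For fixed $x$, the $w_c(x)$ are independent variables in $[0,1]$. Each is at most $e^{a(S_c-aL)}$ and so has mean at most $e^{-a^2L/2}$. Their sum therefore has mean at most one, and it exceeds $L$ with probability at most $e^{e-1-L}$. A union bound over the $2^L$ sign vectors gives $r\le0$ with probability $1-o(1)$. Fix a code with both properties.

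By Stirling's formula, $p(S_c\ge aL)=e^{-(1+o(1))a^2L/2}$. Since $H+D'=a^2L/2$, this gives the bound on $V(\varnothing)$.

Let $w_c(z)=\mathbb E_p[w_c\mid z]$, and let $\omega_c=e^{D'-D}w_c(z)/(2Lh(z))$ be the share of $h(z)$ due to word $c$. Revealing $x_i$ multiplies $w_c(z)$ by $1+\theta_cc_ix_i$, where $\theta_c\in[0,\tanh(\nu a)]$ does not depend on $i$. Hence

$$A=x_i\sum_c\omega_c\theta_cc_i,\qquad\sum_c\omega_c\le1. \tag{8}$$

So $|A|\le\nu a_0\lambda$. As $\nu a_0<1$, Assumption 1 follows, completing property 2.

Now let $\mu=M/(mL)$ and $0<s\le\nu$. From $w_c(x)\le e^{sa(S_c(x)-aL)}$ we obtain

$$w_c(z)\le\exp\big(sa(S_c(z)-aL)+s^2a^2M/2\big).$$

Raising to the power $1/s$ and summing gives $\sum_cw_c(z)^{1/s}\le Ze^{-D'(1+\mu-s\mu)}$. Since $h\ge e^{-D-\Gamma}$,

$$\Big(\sum_c\omega_c^{1/s}\Big)^{s}\le Z^s\exp\big(\Gamma-D'(s-1)(1-s\mu)\big). \tag{9}$$

Before the window, $\mu>\nu^2$. Taking $s=1/\nu$ in (9) gives $\max_c\omega_c\le Z^{1/\nu}e^{-\Gamma}$, which is at most $\lambda$ when $Z\le Z^*$. By (8) and property 1,

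$$\sigma^2\le\frac1M\Big\|\sum_c\omega_c\theta_cc\Big\|_2^2\le\frac{\lambda^2L}M\big(\max_c\omega_c+3\lambda\big)=O(\lambda^3).$$

The state is inactive because $\lambda\sqrt B\to0$.

After the window, $\mu\le\nu^{-2}$. Taking $s=\nu$ in (9) gives $\sum_c\omega_c\le Z^\nu e^{-\Gamma}\le1/L$ when $Z\le Z^*$. Then $|A|\le\lambda/L$, so the state is inactive. Also $h\le e^{-D-\Gamma}/(1-1/L)$, which at $M=0$ is property 4. ∎

## C.2 Necessity in Theorem 2

**The instance.** Suppose (4) fails. By continuity it fails at some $\alpha\in(0,1)$. Put $m=1-\alpha$ and choose $a_0$ with

$$2\rho(\alpha)g(\alpha)<a_0<\min\{1,(km)^{-1/2}\}.$$

Choose $\nu>1$ so close to one that $\nu^2m<1$, $\nu a_0<1$, and $2\rho g<a_0$ on $[1-\nu^2m,\,1-m/\nu^2]$.

Identify the four letters with pairs of signs $(x_i,y_i)$, and use the reward of Lemma 4. A child that reveals position $i$ receives the score

$$v=\begin{cases}\rho_tA/\sigma+\sqrt{1-\rho_t^2}\;y_i&\text{if the parent is active,}\\ y_i&\text{otherwise.}\end{cases}$$

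Under $Q_z$, this score has mean zero and variance one, and $\|v\|_\infty\le2B^{1/4}$. At active states $\mathbb E_{Q_z}[vA]=\rho_t\sigma$, so Lemma 3 gives condition (1) with slack $O(\lambda B^{-1/4})$. The instances are therefore admissible.

At inactive states, selection depends only on the $y$-signs, so $Z$ takes a supermartingale step. Write $Z_t=Z(z_t)$. By Lemma 4, it suffices to show that $Z_L\le Z^*$ with probability $1-o(1)$. Let $t_0$ be the first time in the window and $t_1$ the first time after it.

**Before the window.** States are inactive while $Z\le L$. By Ville's inequality, $Z_{t_0}\le L$ with probability at least $1-2/L$.

**Drift in the window.** Let $\Delta_{t,c}$ be the conditional mean of $S_c(z_{t+1})-S_c(z_t)$. Apply Lemmas 2 and 3 to $F=c_ix_i$. This function is uncorrelated with $y_i$, so $\mathbb E_{Q_z}[vF]\le\rho_t$. Uniformly over states in the window and over $c$,

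$$\Delta_{t,c}\le\kappa_t(\rho_t+o(1))\le a/2. \tag{10}$$

Next take any $n\le1/\lambda$ distinct words, and apply the same lemmas to $F=x_i\sum_c\operatorname{sign}(\Delta_{t,c})c_i$. By property 1 of Lemma 4, its variance is at most $(L/M)(n+3\lambda n^2)\le4n\nu^2/m$. Hence these words satisfy

$$\sum_c|\Delta_{t,c}|\le C_1\lambda\sqrt n, \tag{11}$$

where $C_1$ depends only on $m$, $\nu$ and $g$.

**Few words are favored.** Fix a small $\xi>0$. Say that $c$ becomes *favored* at the first time $T_c\le t_1$ with $\sum_{t_0\le t<T_c}|\Delta_{t,c}|>\xi\lambda L$.

If $n\le1/\lambda$ words become favored, summing (11) over the window gives $n\xi\le C_1\sqrt n$. This is false for $n=n_0+1$, where $n_0=\lfloor C_1^2/\xi^2\rfloor$. So at most $n_0$ words are favored on any run.

**No word gains enough.** Define

$$Y_c(t)=S_c(z_t)-\sum_{t_0\le t'<t}\Delta_{t',c}.$$

This is a martingale whose increments lie, conditionally, in intervals of length two. By Hoeffding's lemma, $e^{-H}\sum_ce^{aY_c(t)-a^2t/2}$ is a supermartingale starting at $Z_{t_0}$. With probability $1-o(1)$, it stays below $L^2$ on $[t_0,t_1]$.

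List the favored words in order of $T_c$, breaking ties by a fixed order. The identity of each is known at its stopping time. Azuma's inequality and a union bound show that, except with probability $n_0e^{-\xi^2\lambda^2L/2}=o(1)$, all of them satisfy $Y_c(t_1)-Y_c(T_c)\le\xi\lambda L$.

Assume both events. An unfavored word has $S_c(z_{t_1})\le Y_c(t_1)+\xi\lambda L$. Together, the unfavored words contribute at most $L^2e^{\xi\lambda^2L}$ to $Z_{t_1}$. For a favored word, (10) and $|\Delta_{t,c}|\le1$ give

$$S_c(z_{t_1})-\frac{at_1}2\ \le\ Y_c(T_c)-\frac{aT_c}2+2\xi\lambda L+1 .$$

Each favored word therefore contributes at most $L^2e^{3\xi\lambda^2L}$. Since $\Gamma$ is a fixed multiple of $\lambda^2L\gg\log L$, a small enough $\xi$ gives

$$Z_{t_1}\le(n_0+1)L^2e^{3\xi\lambda^2L}\le Z^*/L .$$

**After the window.** States are inactive while $Z\le Z^*$. By Ville's inequality, $Z$ later exceeds $Z^*$ with probability at most $1/L$. Thus $r(X)\le-D-\Gamma+1$ with probability $1-o(1)$, and PACS is not safe. ∎

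## C.3 Proof of Theorem 3

**The rewards.** For each $j\ge1$ with $16^j<k$, apply Lemma 4 with

$$\nu=2,\qquad m=4\cdot16^{-j},\qquad a_0=(km)^{-1/2}.$$

These parameters satisfy the conditions of Appendix C.1, and give $\Gamma=D/4$ and $Z^*=e^{D/8}/L$. The windows $16^{-j}<M/L\le16^{1-j}$ are disjoint.

Take $\lfloor\rho_j^{-2}\rfloor$ copies of the $j$th reward. Let tokens consist of $N$ signs, and give each of the resulting rewards $r_1,\dots,r_N$ its own sign. Write $A_\ell$, $\sigma_\ell$ and $Z_\ell$ for the quantities belonging to $r_\ell$.

**A common lookahead.** At a state in window $j$, let $I$ index the rewards of that window for which the state is active. Set

$$v^0=|I|^{-1/2}\sum_{\ell\in I}A_\ell/\sigma_\ell .$$

Set $v^0=0$ if $I$ is empty or the state lies in no window. Different rewards use different signs, so their advantages are uncorrelated. For $\ell\in I$, the score $v^0$ therefore has variance one and satisfies $\mathbb E_{Q_z}[v^0A_\ell]=\sigma_\ell/\sqrt{|I|}\ge\rho_j\sigma_\ell$.

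Let $v^\ell$ equal $v^0$, except at states outside the window of $r_\ell$ that are active for $r_\ell$. There, set $v^\ell=A_\ell/\sigma_\ell$. By Lemma 3, each pair $(r_\ell,v^\ell)$ is admissible. So is the pair $(r\equiv0,v^0)$.

**The cost.** Let $E_\ell$ be the event that $Z_\ell$ ever exceeds $Z^*$. By property 4 of Lemma 4, a safe rule run with $v^\ell$ has $\Pr[E_\ell]\to1$. By property 3, $v^\ell$ and $v^0$ agree until $E_\ell$ occurs, so $E_\ell$ has the same probability under $v^0$. Since $N$ is fixed, $\bigcap_\ell E_\ell$ has probability $1-o(1)$ under $v^0$.

Under uniform selection, and given the reveal order, the $Z_\ell$ are independent supermartingales. The same intersection then has probability at most $(2/Z^*)^N$. By (7), the cost on the instance $(r\equiv0,v^0)$ is at least $(1-o(1))ND/8$. ∎

## C.4 Proof of Proposition 1

Use the uniform prior on $\{\pm1\}^L$. Take $k$ disjoint blocks of $n=\lfloor L/k\rfloor$ positions, with block sums $S_1,\dots,S_k$. Put $a=\lambda-\lambda^2$ and

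$$r_j=\min\{0,a(S_j-an)\}.$$

For each $r_j$, we have $|A|\le\tanh a$, so Assumption 1 holds. Stirling's formula gives $V(\varnothing)\ge-(1+o(1))a^2n/2=-(1+o(1))D$.

Let the lookahead return the revealed sign. At any fixed position, the advantage for every $r_j$ is a nonnegative multiple of this sign. So condition (1) holds with $\rho=1$ and no slack for all $k$ rewards, and the law of $X$ does not depend on $j$.

For each $\gamma\in(0,1)$, safety now forces $S_j(X)\ge(1-\gamma)an/2$ for all $j$, with probability $1-o(1)$. By Hoeffding's inequality, this event has prior probability at most

$$e^{-k(1-\gamma)^2a^2n/8}=e^{-(1-\gamma)^2(1-o(1))kD/4}.$$

Apply (7) and let $\gamma\to0$. ∎
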